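# Training Ideal Noise Correction to the End: Exact Test Accuracy and a Sharp Threshold for Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward Correction with the true noise transition matrix $T$ is statistically consistent, yet it deteriorates under long training. Feng et al. explained this with a collapse theorem. Their theorem assumes that training reaches the global minimum of a non-convex loss and that every test input occurs in the training set. We remove both assumptions for kernel models and for two-layer leaky ReLU networks with a fixed output layer, trained by gradient flow from any initialization.

On high-dimensional Gaussian mixtures with instance-dependent noise, we obtain the exact limiting accuracy and calibration error on fresh data. With an invertible, diagonally dominant oracle $T$, the accuracy of Forward Correction can tend to $0$ while that of uncorrected training tends to $1$. For a Laplace kernel on a scalar embedding, we prove an exact fresh-data version of the original formula for every atomless input distribution. For linear models on the mixture, with $N$ samples in dimension $d$ and class-conditional noise, we show that collapse becomes unavoidable at the sharp threshold $d=2\Gamma N\log N$, where $\Gamma$ is explicit.

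## 1. Introduction

Learning with noisy labels (LNL) asks for a good classifier when some training annotations are wrong. If the corruption is described by a known transition matrix $T$, Forward Correction (FC) passes the model's prediction through $T$ before evaluating the likelihood [2]. For invertible $T$, its population minimizer is the clean posterior.

This guarantee says little about a model that can fit its training set. Feng et al. [1] observed that FC with an oracle $T$ eventually performs no better than No Correction (NC). Their explanation, which we call the *collapse theorem* [1, Theorem 4.3], is as follows. At an input with noisy label $j$, the empirical minimizer predicts $k^*(j)=\arg\max_kT_{kj}$ with full confidence. Consequently,

$$
\mathrm{ACC}=\mathbb E\big[(1-\delta(X))\,C_{Y^*Y^*}(X)\big]+O(\mathbb E\,\delta(X)),\qquad \mathrm{ECE}=1-\mathrm{ACC}. \tag{1}
$$

Here $Y^*$ is the Bayes class, $\delta$ is the conditional Bayes error, and $C_{ab}=\sum_{j:k^*(j)=b}T_{aj}$. For NC, $C=T$.

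Two hypotheses separate (1) from a statement about a trained classifier. First, the FC loss is not convex, and it flattens at wrong vertices of the simplex, so training need not reach its infimum. Second, the training set is assumed to contain every possible input exactly once, so no prediction is ever made at a new point.

We remove both hypotheses. Following the three-part organization of [1], we give:

1. A **macroscopic analysis**, which computes the test accuracy and calibration error at the end of training (Theorems 4.3 and 4.4).
2. A **microscopic analysis**, which describes the limit of every trajectory, including those that never fit the data (Theorem 4.5).
3. A **fundamental analysis**, which locates the dimension above which collapse is unavoidable and counts the labels that can escape it below that dimension (Theorem 4.6).

## 2. Related Work

**Loss Correction.** The standard consistency results are due to Natarajan et al. [3] and Patrini et al. [2]. Toner and Storkey [4] and Zhang et al. [5] modify the FC objective to reduce overfitting. The closest work to ours is [1], from which we take the map $k^*$, the matrix $C$ and the example in Section 5.2. Appendix E of [1] argues informally that saturation can hold training at a wrong vertex. We give conditions under which this can be permanent, and conditions under which it cannot.

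**Implicit Bias.** Soudry et al. [6] prove convergence to the maximum-margin direction for exponentially tailed losses whose slope does not vanish on badly misclassified points. Lyu and Li [7] and Ji and Telgarsky [8] treat homogeneous networks once the data have been fitted. Neither condition is available for FC. We adapt the normalized-margin and gradient-alignment arguments of [7, 8] to a loss whose leading terms have both signs. Xu et al. [9] found spurious minima at infinity in a different setting, where they are caused by the ReLU activation.

**High-Dimensional Classification.** Benign overfitting of noisy binary labels is known for linear classifiers [10] and leaky ReLU networks [11, 12] trained with convex losses. Our use of optimality conditions on nearly orthogonal data follows [11]. Multiclass interpolation is studied in [13], and exact Gaussian-mixture accuracies for convex objectives appear in [14, 15]. Ardeshir, Sanford and Hsu [16] show that $d=2N\log N$ is the threshold for all samples to be support vectors of a binary SVM. Our lower bound uses their block-splitting idea. Our upper bound has to exclude exponentially many limits of a non-convex flow.

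## 3. Problem Setting and Preliminaries

### 3.1 Problem Formulation

Fix $K\ge2$ classes. Write $\eta_a(x)=P(Y=a\mid X=x)$ and $T_{aj}(x)=P(Y^n=j\mid Y=a,X=x)$. We draw $N$ independent triples $(x_i,y_i,y_i^n)$. The clean labels $y_i$ are hidden from the learner.

**Assumption 3.1 (Unambiguous Decoding).** Column $j$ of $T(x)$ has a unique largest entry, in row $k^*(j;x)$, for every $j$ and $x$.

This is what makes (1) well defined. We do not require invertibility or diagonal dominance, by which we mean $T_{aa}>T_{aj}$ for $j\ne a$.

### 3.2 Learning Objectives

Let $\phi$ map inputs into a Hilbert space. Fix $\alpha\in(0,1]$ and put $\sigma(a)=\max(a,\alpha a)$. The logits are

$$
f_k(W;x)=\frac1{\sqrt m}\sum_{h=1}^m\sigma\big(\langle w_{kh},\phi(x)\rangle\big).
$$

The width $m$ is arbitrary. The case $\alpha=m=1$ is the **linear model** $f=W\phi$, which includes kernel classifiers. Write $\phi_i=\phi(x_i)$, $z_i=f(W;x_i)$ and $p_i=\operatorname{softmax}(z_i)$.

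**Assumption 3.2 (Sufficient Capacity).** The Gram matrix $G_{ij}=\langle\phi_i,\phi_j\rangle$ is invertible.

### 3.3 Risk Correction

Both methods minimize

$$
L(W)=-\sum_{i=1}^N\log\chi_i,\qquad \chi_i=\langle c_i,p_i\rangle .
$$

For FC, $c_i$ is column $y_i^n$ of $T(x_i)$. For NC, $c_i=e_{y_i^n}$. We call $k_i=\arg\max_kc_{ik}$ the **decoded label**. Its law, given the clean class $a$ and the input $x$, is

$$
C_{ab}(x)=\sum_{j:\,k^*(j;x)=b}T_{aj}(x)\quad\text{for FC},\qquad C_{ab}(x)=T_{ab}(x)\quad\text{for NC}.
$$

A **trajectory** is a locally absolutely continuous solution, for almost every $t\ge0$, of the gradient flow

$$
\dot w_{kh}=\frac1{\sqrt m}\sum_i r_{ik}\,s_{ikh}\,\phi_i,\qquad
r_{ik}=\frac{p_{ik}(c_{ik}-\chi_i)}{\chi_i},\qquad
s_{ikh}\in\partial\sigma(\langle w_{kh},\phi_i\rangle). \tag{2}
$$

Both $W(0)$ and the choice of subgradients are unrestricted. A trajectory **memorizes** sample $i$ if $p_i(t)\to e_{k_i}$. Otherwise the sample is **trapped**.

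### 3.4 Evaluation Metrics

Let $\hat Y$ and $\hat P$ be the predicted class and its softmax probability at a fresh input $X$ with clean label $Y$. Conditionally on the trained model, define

$$
\mathrm{ACC}=P(\hat Y=Y),\qquad \mathrm{ECE}=\mathbb E\big|P(\hat Y=Y\mid\hat P)-\hat P\big|.
$$

The triangle inequality gives

$$
|\mathrm{ECE}-(1-\mathrm{ACC})|\le\mathbb E[1-\hat P]. \tag{3}
$$

Unmarked norms are Euclidean or Hilbert–Schmidt.

## 4. Theoretical Analysis of Noise Correction

### 4.1 Theoretical Framework

A **level** of sample $i$ is a nonempty set $A_i=\{k:c_{ik}=\bar c_i\}$ with $\bar c_i>0$. Let $A_i^+$ and $A_i^-$ contain the classes with $c_{ik}>\bar c_i$ and $c_{ik}<\bar c_i$, respectively. By Assumption 3.1, a level never contains all classes, and $A_i^+$ is empty exactly when $A_i=\{k_i\}$.

**Definition 4.1 (Gap State).** Let $U=(\bar w_{kh})$ have logits $z_i=f(U;x_i)$, and put $M_i=\max_kz_{ik}$. We call $U$ a *gap state* with levels $(A_i)$ if

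$$
\bar w_{kh}=\frac1{\sqrt m}\sum_i\rho_{ik}s_{ikh}\phi_i,\qquad s_{ikh}\in\partial\sigma(\langle\bar w_{kh},\phi_i\rangle),
$$

for vectors $\rho_i\in\mathbb R^K$ such that:

- **(G1)** $z_{ik}\le M_i-1$ for $k\notin A_i$.
- **(G2)** $\sum_k\rho_{ik}=0$, with $\rho_{ik}\ge0$ on $A_i^+$ and $\rho_{ik}\le0$ on $A_i^-$.
- **(G3)** If $\rho_{ik}\ne0$, then $z_{ik}=M_i$ when $k\in A_i$, and $z_{ik}=M_i-1$ otherwise.

Sample $i$ is trapped in $U$ if $A_i\ne\{k_i\}$.

**Interpretation.** Without trapped samples, these are the optimality conditions for margin maximization on the decoded labels. By (G1), a trapped sample must reject its decoded label by a full margin. Collapse therefore occurs whenever the other samples cannot produce so strong a rejection.

**Comparison with Prior Art.** The full-support setting of [1] is the linear model with $G=I$, evaluated at the training inputs. In that setting the samples do not interact.

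### 4.2 Macroscopic Analysis: Accuracy on Fresh Data

#### 4.2.1 High-Dimensional Mixtures

**Assumption 4.2 (Mixture Model).** The clean label has a fixed law $\pi$ with positive entries. The input is $X=\mu_Y+\xi$, where $\xi\sim\mathcal N(0,I_d)$ is independent of $Y$ and the $\mu_a$ are orthogonal with common norm $\mu>0$. We take $\phi(x)=x/\sqrt d$. As $N\to\infty$,

$$
d/N\to\infty,\qquad N\mu^2/d\to0,\qquad \mathbb E[C_{ab}(X)\mid Y=a]\to\bar C_{ab}.
$$

At most one of the decoded frequencies $\nu_b=\sum_a\pi_a\bar C_{ab}$ is zero.

Subject to these conditions, $T$ may depend on $x$ and on $N$ in any measurable way.

**Theorem 4.3 (Exact Accuracy and Calibration at the End of Training).** *Consider FC or NC under Assumptions 3.1 and 4.2, and suppose that $\gamma_N=\mu^2\sqrt{N/d}\to\gamma\in[0,\infty]$. For finite $\gamma$, let $\zeta_1,\dots,\zeta_K$ be independent standard normal variables and define*

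$$
\mathcal A=\sum_a\pi_a\,P\Big(\arg\max_b\big\{\gamma\pi_a\bar C_{ab}+\sqrt{\nu_b}\,\zeta_b\big\}=a\Big).
$$

*For $\gamma=\infty$, assume that each row of $\bar C$ has a unique maximum and define $\mathcal A=\sum_a\pi_a\,\mathbb I\{\arg\max_b\bar C_{ab}=a\}$.*

*There is a sequence $\epsilon_N\to0$ such that, with probability tending to one, every trajectory at every width satisfies:*

*(a) **Accuracy (ACC):** $\limsup_{t\to\infty}|\mathrm{ACC}-\mathcal A|\le\epsilon_N$.*

*(b) **Calibration (ECE):** $\limsup_{t\to\infty}|\mathrm{ECE}-(1-\mathcal A)|\le\epsilon_N$.*

*(c) **Memorization:** At most $\epsilon_NN$ samples are trapped.*

The proof is in Appendix B.

**The Role of the Off-Diagonal Entries.** By (c), the fraction of training inputs assigned their clean label tends to $\sum_a\pi_a\bar C_{aa}$. This is the quantity that (1) approximates. Test accuracy also depends on the rest of each row of $\bar C$. Decoding can merge several noisy labels into one wrong class, which then outweighs the correct class. Section 5.2 shows that this can make the gap between FC and NC as large as possible.

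#### 4.2.2 Arbitrary Input Distributions

**Theorem 4.4 (Collapse under a Maximum Principle).** *Consider FC or NC in the linear model under Assumption 3.1.*

*(a) **Collapse:** Suppose that $G^{-1}$ exists, has nonpositive off-diagonal entries and has positive row sums. Then every trajectory memorizes every sample, and $z_i(t)/\log t\to e_{k_i}-\mathbf 1/K$.*

*(b) **Accuracy and Calibration:** Let $X$ have any atomless law on $\mathbb R^d$, and let $\eta$ and $T$ be Borel. Use the kernel $e^{-|\psi(x)-\psi(x')|}$, where $\psi:\mathbb R^d\to\mathbb R$ is a fixed Borel injection, such as the identity when $d=1$. Then (a) applies almost surely, and for every initialization,*

$$
\lim_{N\to\infty}\mathbb E\lim_{t\to\infty}\mathrm{ACC}=\mathbb E\big[\eta(X)^\top C(X)\,\eta(X)\big],\qquad
\lim_{t\to\infty}(\mathrm{ECE}+\mathrm{ACC})=1\ \text{ a.s.}
$$

The proof is in Appendix C.

**Recovering the Collapse Theorem.** With $G=I$, part (a) shows that training reaches the state assumed in [1]. Any stall at a wrong vertex is therefore temporary in that model. Part (b) proves (1) on fresh data and identifies its error term, because

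$$
|\eta^\top C\eta-(1-\delta)C_{Y^*Y^*}|\le2\delta .
$$

### 4.3 Microscopic Analysis: The Limit of Every Trajectory

Both preceding theorems rest on the following deterministic result.

**Theorem 4.5 (Convergence to Gap States).** *Under Assumptions 3.1 and 3.2, every trajectory of FC or NC has levels $A_1,\dots,A_N$ with the following properties.*

*(a) **Training predictions:** $\sum_i\sum_{k\notin A_i}p_{ik}(t)=\Theta(1/t)$.*

*(b) **Parameters:** As $t\to\infty$, the family $W(t)/\log t$ is precompact, and each limit point is a gap state with these levels. In the linear model, $W(t)/\log t$ converges.*

*(c) **Test predictions:** Suppose that $W(t_n)/\log t_n\to U$ with $t_n\to\infty$, and that $f(U;x)$ has a unique largest coordinate $k$. Then the prediction at $x$ tends to $e_k$ along $(t_n)$.*

The proof is in Appendix A. By (a), the two meanings of "trapped" agree.

**Why Cancellation Is Harmless.** Near a trapped state, the excess loss is to first order a sum of exponentials with both signs, and it could be much smaller than its terms. The main step of the proof shows that this never happens along a trajectory. The remaining decrease of the loss is always comparable to the total probability outside the limiting levels.

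### 4.4 Fundamental Analysis: When Collapse Is Unavoidable

Let $T$ be class-conditional, that is, independent of $x$. Call $(j,I)$ **admissible** if $I$ is a nonempty set of classes avoiding $k^*(j)$, and the entries $(T_{lj})_{l\in I}$ have a unique maximum, which is positive. Such pairs exist unless $T$ is a permutation matrix. Define

$$
\Gamma=\max_{(j,I)\text{ admissible}}\Big\{\sum_{l\in I}\nu_l+|I|^2\,\nu_{k^*(j)}\Big\}>0 .
$$

**Theorem 4.6 (Sharp Threshold for Collapse).** *Consider FC in the linear model under Assumptions 3.1 and 4.2, with $d/(N\log N)\to\kappa\in[0,\infty]$. Let $\mathcal T_N$ be the largest number of trapped samples over all initializations. In (a) and (b), let $T$ be a fixed class-conditional matrix that is not a permutation matrix.*

*(a) **Above the threshold:** If $\kappa>2\Gamma$, then $P(\mathcal T_N=0)\to1$.*

*(b) **Below the threshold:** If $\kappa<2\Gamma$, then with probability tending to one,*

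$$
\mathcal T_N=N^{1-\kappa/(2\Gamma)+o(1)}.
$$

*This exponent is attained on a nonempty open set of initializations.*

*(c) **Instance-dependent noise:** For arbitrary $T(x)$, the conclusion of (a) holds whenever $\kappa>2(K-1)^2$.*

The proof is in Appendix D.

**Consequence for Global Minimization.** The loss converges to its infimum exactly when no sample is trapped. Theorem 4.6 thus determines when the optimization hypothesis of [1] holds regardless of initialization. Below the threshold, the trapped samples are too few to change the accuracy in Theorem 4.3.

## 5. Worked Examples

We evaluate the formulas for balanced classes. No experiments are reported.

### 5.1 Symmetric and Pair-Flip Noise

For symmetric noise of rate $0<\omega<(K-1)/K$, both methods have

$$
\mathcal A=\mathbb E\Big[\Phi\Big(\zeta+\frac{\gamma}{\sqrt K}\Big(1-\frac{K\omega}{K-1}\Big)\Big)^{K-1}\Big],
$$

where $\zeta$ is standard normal with distribution function $\Phi$. The equality of FC and NC found in [1] therefore persists on fresh data. Their common accuracy ranges from $1/K$ to $1$.

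Only singletons $I$ are admissible here, so the collapse threshold is $(4/K)N\log N$. Under cyclic pair-flip noise of rate $0<\omega<1/2$, the set $I$ can contain $K-1$ classes, and the threshold is $2(K-1)N\log N$. Neither threshold depends on $\omega$. For ten classes they differ by a factor of $45$.

### 5.2 Oracle Correction vs. No Correction

Appendix C of [1] considers the following invertible, diagonally dominant matrix, shown with its decoded channel:

$$
T=\begin{pmatrix}.50&.45&.05\\.25&.40&.35\\.33&.33&.34\end{pmatrix},\qquad
C=\begin{pmatrix}.95&.05&0\\.65&.35&0\\.66&.34&0\end{pmatrix}.
$$

Take $d=N^3$ and $\mu^2=N^{3/2}$, so that $\gamma=\infty$ and $\mathbb E\,\delta\to0$. Formula (1) gives about $0.433$ for FC and $0.413$ for NC. By Theorem 4.3, the limiting test accuracies are $1/3$ for FC and $1$ for NC. Instance dependence widens this gap.

**Corollary 5.1 (Maximal Accuracy Gap).** *There is a three-class mixture, with $T(x)$ invertible and diagonally dominant for every $x$, on which the limiting test accuracy is $0$ for oracle FC and $1$ for NC, from every initialization and at every width.*

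*Proof.* Use the parameters above. Obtain $T(x)$ by cyclically relabeling the classes so that $\arg\max_a\langle\mu_a,x\rangle$ plays the role of class $3$. This maximizer equals $Y$ with probability tending to one. For FC, each row of $\bar C$ is then a cyclic shift of $(.66,.34,0)$, with $0$ on the diagonal. For NC, it is a shift of $(.33,.33,.34)$, with $.34$ on the diagonal. In both cases $\nu_b=1/3$. Apply Theorem 4.3. ∎

## 6. Conclusion

We have extended the collapse theorem from an assumed minimizer on the training inputs to trained models on fresh data. The identity $\mathrm{ECE}=1-\mathrm{ACC}$ survives in both settings studied. The accuracy depends on the geometry of the model, and in high dimension an oracle correction can destroy a classifier that uncorrected training would have learned.

Our results concern gradient flow, and they do not cover deep networks or trained output layers. The sharp threshold is proved for the linear model. We leave open the boundary case $\kappa=2\Gamma$ and the threshold for the particular initialization $W(0)=0$.

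## Appendix A. Proof of Convergence to Gap States (Theorem 4.5)

Constants in this appendix may depend on the sample, the model and the trajectory.

**1. Basic identities.** An absolutely continuous function has derivative zero almost everywhere on its zero set. The chain rule therefore holds almost everywhere with the subgradients in (2). Using also $sa=\sigma(a)$ for $s\in\partial\sigma(a)$, we get

$$
\dot L=-\|\dot W\|^2,\qquad \langle W,\dot W\rangle=\sum_i\langle r_i,z_i\rangle,\qquad \|\dot W\|\asymp\|r\|. \tag{4}
$$

The last relation holds because $G$ is invertible and $s_{ikh}\in[\alpha,1]$. Moreover,

$$
r_i=\operatorname{softmax}(z_i+\log c_i)-\operatorname{softmax}(z_i),
$$

with $\log0=-\infty$. Thus $r_i$ sums to zero, is bounded, and is Lipschitz in $z_i$.

**2. The levels.** Since $L\ge0$, (4) gives $\int_0^\infty\|r\|^2dt<\infty$. The map $t\mapsto r(t)$ is Lipschitz, so $r(t)\to0$.

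Some $p_{ik}$ is at least $1/K$, and $\chi_i\le1$. Hence $\min_k|c_{ik}-\chi_i|\le K\|r_i\|\to0$. By continuity, $\chi_i$ converges to an entry $\bar c_i$ of $c_i$. This entry is positive because $\chi_i\ge e^{-L(W(0))}$. Let $A_i$ be its level, and define

$$
E=\sum_i\sum_{k\notin A_i}p_{ik}>0,\qquad D=\sum_i\log\frac{\bar c_i}{\chi_i}.
$$

For large $t$ we have $|r_{ik}|\asymp p_{ik}$ when $k\notin A_i$. In particular, $E\to0$.

**3. Estimates near the levels.** This step holds for any levels and any $W$ at which $E$ is small enough. We have

$$
\bar c_i-\chi_i=\sum_{k\notin A_i}(\bar c_i-c_{ik})p_{ik}=O(E).
$$

Hence $r_{ik}=O(Ep_{ik})$ on $A_i$, $r_{ik}\asymp p_{ik}$ on $A_i^+$, and $-r_{ik}\asymp p_{ik}$ on $A_i^-$. It follows that $\|r\|\asymp E$ and

$$
D=\sum_i\sum_{k\notin A_i}\Big(1-\frac{c_{ik}}{\bar c_i}\Big)p_{ik}+O(E^2). \tag{5}
$$

Since $r_i$ sums to zero, $\langle r_i,z_i\rangle=\sum_kr_{ik}\log p_{ik}$. The terms with $k\in A_i$ are $O(E)$, because $p\log p$ is bounded on $[0,1]$. For the same reason, $r_{ik}\log(p_{ik}/E)=O(E)$ when $k\notin A_i$. Finally,

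$$
-\sum_{k\notin A_i}r_{ik}=\sum_{k\in A_i}r_{ik}=(1-O(E))\frac{\bar c_i-\chi_i}{\chi_i}=\log\frac{\bar c_i}{\chi_i}+O(E^2).
$$

Combining these estimates gives

$$
\langle W,\dot W\rangle=D\log(1/E)+O(E). \tag{6}
$$

**4. Absence of cancellation.** Each $\log p_{ik}$ is Lipschitz in $W$, so $|\dot E|\lesssim E\|\dot W\|\lesssim E^2$. Along the trajectory, $D=L-\lim L$. For large $t$, therefore,

$$
D(t)=\int_t^\infty\|\dot W\|^2\gtrsim\int_t^\infty E^2\gtrsim\int_t^\infty|\dot E|\ge E(t).
$$

Equation (5) gives $D\lesssim E$. Thus $D\asymp E$ and $-\dot D\asymp D^2$. Integrating the derivative of $1/D$ yields

$$
D\asymp E\asymp\|\dot W\|\asymp1/t .
$$

This proves (a). It also gives $\|W\|=O(\log t)$. Since $W(t)-W(0)$ stays in a finite-dimensional space, $W(t)/\log t$ is precompact.

**5. Alignment.** Put $\ell=\log t$, $U=W/\ell$, $V=t\dot W$ and $F=tD$. The last three are bounded for large $t$. With primes denoting derivatives in $\ell$, equations (4) and (6) give

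$$
U'=\frac{V-U}{\ell},\qquad F'=F-\|V\|^2,\qquad \langle U,V\rangle=F+O(1/\ell).
$$

Writing $\|V-U\|^2=\langle V-U,V\rangle-\langle V-U,U\rangle$, we obtain

$$
\frac{\|V-U\|^2}{\ell}=-\frac{F'}{\ell}-\frac12\big(\|U\|^2\big)'+O(\ell^{-2}).
$$

After integration by parts in its first term, the right side has bounded integrals. In the time $\tau=\log\ell$, this says that $dU/d\tau=V-U$ is square integrable at infinity.

**6. Identification of the limit.** Suppose that $U(\tau_n)\to\bar U$ with $\tau_n\to\infty$. By Step 5 and Cauchy–Schwarz, $U\to\bar U$ uniformly on $[\tau_n,\tau_n+1]$. These intervals contain times at which (2) holds and $V-U\to0$.

Along a subsequence of those times, the bounded quantities $tr_i$ and $s_{ikh}$ converge. Put $\rho_i=\lim tr_i$. The map $\partial\sigma$ has closed graph and is invariant under positive scaling. Hence $\bar U=\lim V$ has the form required in Definition 4.1.

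Property (G2) follows from the signs in Step 3. For the other two properties, use homogeneity of $f$ and

$$
\log p_{ik}=z_{ik}-\max_lz_{il}+O(1).
$$

If $k\notin A_i$, then $p_{ik}\lesssim1/t$, which gives (G1). If also $\rho_{ik}\ne0$, then $p_{ik}\asymp1/t$ along the subsequence. If $k\in A_i$ and $\rho_{ik}\neq0$, then $|tr_{ik}|\lesssim p_{ik}$ forces $p_{ik}\gtrsim1$. These two facts give (G3).

**7. Uniqueness in the linear model.** Take two gap states $U,\tilde U$ with the same levels and the same supports of their multipliers. By (G3), $z_i-\tilde z_i$ is constant on the $i$-th support. Since $\rho_i-\tilde\rho_i$ sums to zero,

$$
\|U-\tilde U\|^2=\sum_i\langle\rho_i-\tilde\rho_i,z_i-\tilde z_i\rangle=0 .
$$

There are thus finitely many gap states. The limit set of a continuous precompact curve is connected, so it is a single point. This proves (b). Part (c) follows from $f(W;x)=\log t\cdot f(W/\log t;x)$. ∎

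## Appendix B. Proofs for High-Dimensional Mixtures (Theorem 4.3)

### B.1 Gap States on Nearly Orthogonal Data

**Lemma B.1.** *There are constants $\varepsilon_0,\beta_0,\beta_1>0$ such that the following holds. If $\|G-I\|_{\rm op}\le\varepsilon\le\varepsilon_0$, then every gap state has $O(\varepsilon^2N)$ trapped samples, and for all $k,h$,*

$$
\sqrt m\,\bar w_{kh}=\sum_i\big(\beta_1\mathbb I\{k_i=k\}-\beta_0+\Delta_{ikh}\big)\phi_i,\qquad \sum_i\Delta_{ikh}^2=O(\varepsilon^2N).
$$

*All constants depend only on $K$ and $\alpha$.*

*Proof.* **1. Removing the subgradients.** Write

$$
\sqrt m\langle\bar w_{kh},\phi_i\rangle=\rho_{ik}s_{ikh}+e_{ikh},\qquad \sum_ie_{ikh}^2\le\varepsilon^2\sum_i\rho_{ik}^2.
$$

If $\alpha|\rho_{ik}|>|e_{ikh}|$, the left side has the sign of $\rho_{ik}$, so $\rho_{ik}s_{ikh}=\sigma(\rho_{ik})$. Otherwise $|\rho_{ik}|\le|e_{ikh}|/\alpha$. In both cases,

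$$
|\rho_{ik}s_{ikh}-\sigma(\rho_{ik})|\le|e_{ikh}|/\alpha. \tag{7}
$$

Applying $\sigma$ to the preactivations and averaging over $h$ gives

$$
z_{ik}=\sigma(\sigma(\rho_{ik}))+b_{ik},\qquad \|b\|\le2\varepsilon\|\rho\|/\alpha .
$$

**2. Small perturbations.** Put $\lambda_0=(1+\alpha^2/(K-1))^{-1}$. Let $\rho_i^\circ$ equal $\lambda_0$ at $k_i$ and $-\lambda_0/(K-1)$ elsewhere.

Suppose that $\|b_i\|\le\delta_0:=\alpha^2/(16K)$. By (G1), two coordinates of $z_i$ differ by at least $1$, so $\max_k|\rho_{ik}|\ge1/4$. Since $\rho_i$ sums to zero, some $l$ has $\rho_{il}\le-1/(4K)$, and then $z_{il}\le-3\delta_0$. By (G1) and (G3), every $k\notin A_i$ satisfies

$$
z_{ik}\le M_i-1\le z_{il}\le-3\delta_0,
$$

and hence $\rho_{ik}<0$. By (G2), $A_i^+$ is empty, so the sample is not trapped. Now (G3) gives

$$
\rho_{ik_i}-\alpha^2\rho_{ik}=1+b_{ik}-b_{ik_i}\qquad(k\ne k_i).
$$

Together with $\sum_k\rho_{ik}=0$, this is a nonsingular linear system whose solution at $b_i=0$ is $\rho_i^\circ$. Thus $\|\rho_i-\rho_i^\circ\|\lesssim\|b_i\|$.

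**3. Large perturbations.** For any sample, (G2) and (G3) give $\langle\rho_i,z_i\rangle=\langle\rho_i,z_i-M_i\mathbf 1\rangle\le\sqrt K\|\rho_i\|$. Also $\alpha^2\|\rho_i\|^2\le\langle\rho_i,z_i-b_i\rangle$. Therefore

$$
\alpha^2\|\rho_i\|\le\sqrt K+\|b_i\|. \tag{8}
$$

So $\|\rho_i-\rho_i^\circ\|\lesssim\|b_i\|$ also holds when $\|b_i\|>\delta_0$.

**4. Summation.** We have shown that $\|\rho-\rho^\circ\|\lesssim\|b\|\lesssim\varepsilon(\sqrt N+\|\rho-\rho^\circ\|)$. For small $\varepsilon_0$, both $\|\rho-\rho^\circ\|$ and $\|b\|$ are therefore $O(\varepsilon\sqrt N)$. Every trapped sample has $\|b_i\|>\delta_0$, which bounds their number. The formula for $\bar w_{kh}$ follows from (7), with $\beta_0=\alpha\lambda_0/(K-1)$ and $\beta_1=\lambda_0+\beta_0$. ∎

### B.2 Proof of Theorem 4.3

**1. A good event.** For $d\ge N$, the singular values of an $N\times d$ standard Gaussian matrix lie within $2\sqrt N$ of $\sqrt d$, with probability at least $1-2e^{-N/2}$ [17]. The matrix with rows $\mu_{y_i}$ has norm at most $\sqrt N\mu=o(\sqrt d)$.

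Combine these facts with Chebyshev's inequality. There are a deterministic $\varepsilon=\varepsilon(N)\to0$ and an event $\Omega$, of probability tending to one, on which for all $a,b$,

$$
\|G-I\|_{\rm op}\le\varepsilon,\qquad
\Big|\frac{\#\{i:y_i=a,\ k_i=b\}}N-\pi_a\bar C_{ab}\Big|\le\varepsilon,\qquad
\sum_i\langle\xi_i,\mu_a\rangle^2\le4N\mu^2 .
$$

Fix a sample in $\Omega$. Theorem 4.5 and Lemma B.1 give (c). All estimates below are uniform over samples in $\Omega$, widths and gap states.

**2. The leading scores.** For $v\in\mathbb R^N$, Cauchy–Schwarz and $N\mu^2/d\to0$ give

$$
\Big\langle\sum_iv_i\phi_i,\mu_a\Big\rangle=\frac{\gamma_N}{\sqrt N}\sum_{i:y_i=a}v_i+o(\|v\|). \tag{9}
$$

This bound is uniform in $v$, so $v$ may depend on the sample. For a fresh input $X$, put

$$
\Theta_b=\frac1{\sqrt N(1+\gamma_N)}\Big\langle\sum_{i:k_i=b}\phi_i,X\Big\rangle .
$$

Given $Y=a$, the vector $(1+\gamma_N)\Theta$ is Gaussian. Its means are $\gamma_N(\pi_a\bar C_{ab}+o(1))+o(1)$, and its covariance is $\operatorname{diag}(\nu)+o(1)$. Hence $\Theta$ converges in law to

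$$
\Big(\frac{\gamma\pi_a\bar C_{ab}+\sqrt{\nu_b}\,\zeta_b}{1+\gamma}\Big)_b\quad(\gamma<\infty),\qquad (\pi_a\bar C_{ab})_b\quad(\gamma=\infty).
$$

By our assumptions, the limit almost surely has a unique largest coordinate.

**3. The network scores.** By (9) and the bound on $G$,

$$
\mathbb E_X\Big|\Big\langle\sum_i\Delta_{ikh}\phi_i,X\Big\rangle\Big|=O\big(\varepsilon\sqrt N(1+\gamma_N)\big).
$$

Since $\sigma$ is positively homogeneous and $1$-Lipschitz, every gap state $U$ satisfies

$$
\mathbb E_X\Big|\frac{\sqrt d\,f_k(U;X)}{\sqrt N(1+\gamma_N)}-\sigma\Big(\beta_1\Theta_k-\beta_0\sum_b\Theta_b\Big)\Big|=O(\varepsilon).
$$

The slope of $\sigma$ is at least $\alpha$. By Step 2 and Markov's inequality, $f(U;X)$ therefore has the unique maximizer $\arg\max_b\Theta_b$ with probability $1-o(1)$. This class equals $Y$ with probability $\mathcal A+o(1)$.

**4. Passing to the trajectory.** Every sequence of times tending to infinity has a subsequence along which $W/\log t$ converges to a gap state. Apply Theorem 4.5(c) and bounded convergence. Along this subsequence, the accuracy is eventually $\mathcal A+o(1)$ and $\mathbb E[1-\hat P]$ is eventually $o(1)$, where $o(1)$ refers to $N$. This proves (a), and (3) gives (b). ∎

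## Appendix C. Proofs for Arbitrary Distributions (Theorem 4.4)

### C.1 Proof of Theorem 4.4(a)

Consider the limiting gap state. Since $z_i=\sum_jG_{ij}\rho_j$, each $z_i$ sums to zero. The hypothesis on $G^{-1}$ says that

$$
\rho_i=\omega_iz_i+\sum_{j\ne i}\omega_{ij}(z_i-z_j),\qquad \omega_i>0,\quad\omega_{ij}\ge0. \tag{10}
$$

Let $-\beta=\min_{i,k}z_{ik}$. By (G1) the logits are not all zero, so $\beta>0$. By (10), $\rho_{ik}<0$ whenever $z_{ik}=-\beta$.

Suppose that $z_{il}=-\beta$. Then (G3) gives $M_i-1\le-\beta$. By (G1), every $k\notin A_i$ has $z_{ik}=-\beta=M_i-1$, and so $\rho_{ik}<0$. Thus $A_i^+$ is empty and $z_i=e_{k_i}-\beta\mathbf 1$. Summing the coordinates gives $\beta=1/K$.

For any sample $j$, the vector $z_j+\mathbf 1/K$ is now a probability vector. By (G1), two of its coordinates differ by at least $1$, so it is a vertex. Hence $z_j$ also attains the minimum $-1/K$, and the preceding paragraph applies to $j$. ∎

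### C.2 Proof of Theorem 4.4(b)

**1. Reduction to the line.** By the Lusin–Souslin theorem, a Borel injection has a Borel image and a Borel inverse on that image. We may therefore replace $X$ by $\psi(X)$. Almost surely the inputs are distinct, and we order them as $x_1<\dots<x_N$.

**2. The interpolant.** The function $g(x)=\sum_i\rho_ie^{-|x-x_i|}$ satisfies $g''=g$ between the inputs. With $z_i=g(x_i)$, it follows that on $[x_i,x_{i+1}]$,

$$
g(x)=\frac{\sinh(x_{i+1}-x)\,z_i+\sinh(x-x_i)\,z_{i+1}}{\sinh(x_{i+1}-x_i)}. \tag{11}
$$

Outside $[x_1,x_N]$, the vector $g(x)$ is a positive multiple of the nearest endpoint value.

Now use $2\rho_i=g'(x_i-)-g'(x_i+)$. A neighbor $j$ at distance $a$ contributes

$$
\frac{z_i-z_j}{\sinh a}+\tanh(a/2)\,z_i
$$

to this jump, and a missing neighbor contributes $z_i$. Thus $G$ is invertible and (10) holds.

**3. The limiting classifier.** By (a) and (11), the limiting logits have a unique maximizer, namely the decoded label of the nearest training input. The only possible exceptions are the midpoints, which have probability zero. Theorem 4.5(c) and (3) give the claim about ECE.

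**4. Its accuracy.** We finish with the nearest-neighbor computation of Cover and Hart [18]. Let $X_{(1)}$ be the training input nearest to $X$. For any law on $\mathbb R$ and any integrable function $q$, one has $\mathbb E|q(X_{(1)})-q(X)|\to0$ [19, Lemma 5.4]. Apply this to $q_b=(C^\top\eta)_b$, the conditional probability of decoded label $b$. We obtain

$$
\mathbb E\lim_{t\to\infty}\mathrm{ACC}=\mathbb E\sum_b\eta_b(X)\,q_b(X_{(1)})\longrightarrow\mathbb E[\eta^\top C\eta].\qquad∎
$$

## Appendix D. Proof of the Sharp Threshold (Theorem 4.6)

The model is now linear. For $U=\sum_i\rho_i\phi_i^\top$, write $z_i=U\phi_i$ and $b_i=z_i-\rho_i$. A subscript $S$ stacks the vectors indexed by $S$. For an admissible pair, put

$$
u_{j,I}=\sum_{l\in I}(e_l-e_{k^*(j)}).
$$

Let $\mathcal U$ be the finite set of these vectors. Each of them sums to zero, and $\Gamma=\max_{u\in\mathcal U}\sum_l\nu_lu_l^2$.

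### D.1 Three Deterministic Lemmas

**Lemma D.1 (Necessary Condition for Trapping).** *If sample $i$ is trapped in a gap state, then $\langle u,b_i\rangle\ge1$ for some $u\in\mathcal U$.*

*Proof.* Drop the index $i$, and let $k\in A^+$ be the decoded label. Put

$$
A^\circ=\{l:z_l=M\}\subseteq A,\qquad I^-=\{l\in A^-:\rho_l<0\}.
$$

The vector $\rho$ vanishes outside $A^\circ\cup I^-\cup A^+$. By (G2), $\rho_k\ge0$ and $\sum_{l\in A^\circ\cup I^-}\rho_l\le0$. By (G1) and (G3), $z_l-z_k$ is at least $1$ on $A^\circ$ and at least $0$ on $I^-$. Hence

$$
\sum_{l\in A^\circ\cup I^-}(b_l-b_k)\ge|A^\circ|.
$$

If some $a\in A^\circ$ has $b_a-b_k\ge1$, take $I=\{a\}$. Otherwise take $I=\{a\}\cup I^-$ for any $a\in A^\circ$. In this second case, the discarded terms sum to at most $|A^\circ|-1$. Both choices are admissible. ∎

Next, attach a nonempty polyhedron $Q_j\subseteq\mathbb R^K$ to each sample, and let $\Pi_j$ be the Euclidean projection onto it. We say that $U$ is *optimal at $j$* if $z_j=\Pi_j(b_j)$. Equivalently, $z_j\in Q_j$ and $\langle\rho_j,z-z_j\rangle\ge0$ for all $z\in Q_j$.

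Let $W^S$ be the matrix of minimum norm with $W^S\phi_j\in Q_j$ for all $j\notin S$. When $G$ is invertible, it exists, has the form $\sum_{j\notin S}\tilde\rho_j\phi_j^\top$, and is optimal at each $j\notin S$.

The *standard* polyhedron is $Q_j=\{z:z_{k_j}-z_l\ge1\text{ for all }l\ne k_j\}$. For it, $\Pi_j(0)=e_{k_j}-\mathbf 1/K$, and a gap state is optimal at every sample that is not trapped.

**Lemma D.2 (Leaving Out a Set).** *Suppose that $\|G-I\|_{\rm op}\le\varepsilon\le1/2$ and that $\|\Pi_j(0)\|\le1$ for all $j$. Then:*

*(i) $\big\|W^S-\sum_{j\notin S}\Pi_j(0)\phi_j^\top\big\|=O(\varepsilon\sqrt N)$.*

*(ii) If $U$ is optimal at every $j\notin S$, then $\|(b_i-W^S\phi_i)_{i\in S}\|\le2\varepsilon\|\rho_S\|$.*

*Proof.* Use tildes for the quantities belonging to $W^S$, indexed by $j\notin S$. We have $\tilde\rho_j=(\Pi_j-\mathrm{Id})(\tilde b_j)$, and this map is $1$-Lipschitz. Thus

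$$
\|(\tilde\rho_j-\Pi_j(0))_{j\notin S}\|\le\|\tilde b\|\le\varepsilon\|\tilde\rho\|,
$$

which gives $\|\tilde\rho\|\le2\sqrt N$ and then (i).

For (ii), put $\Delta=\rho_{S^c}-\tilde\rho$. Adding the optimality inequalities for $U$ and $W^S$ gives

$$
0\ge\langle\Delta,z_{S^c}-\tilde z\rangle=\langle\Delta,G_{S^cS^c}\Delta+G_{S^cS}\rho_S\rangle\ge(1-\varepsilon)\|\Delta\|^2-\varepsilon\|\Delta\|\|\rho_S\|.
$$

So $\|\Delta\|\le\|\rho_S\|$. The vector in (ii) equals $(G_{SS}-I)\rho_S+G_{SS^c}\Delta$, and the bound follows. ∎

**Lemma D.3 (Open Basins).** *Choose levels $A_i$, with some $A_i^-$ nonempty, and classes $a_i\in A_i$. Let $U$ have minimum norm subject to $z_{ia_i}-z_{il}\ge1$ for all $i$ and all $l\in A_i^-$. Suppose that its logits satisfy*

$$
z_{ia_i}-z_{il}>1\quad(l\in A_i^+),\qquad z_{ia_i}>z_{il}\quad(l\in A_i\setminus\{a_i\}).
$$

*Then the trajectories from a nonempty open set of initializations have levels $(A_i)$.*

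*Proof.* **1. A neighborhood of the direction.** Let $\operatorname{mar}(W)=\min_{i,\,l\in A_i^-}(z_{ia_i}-z_{il})$. Then $\operatorname{mar}(U)=1$, and $U/\|U\|$ is the unique maximizer of $\operatorname{mar}$ on the unit sphere. Choose a small closed spherical cap around this direction and a number $\delta_1>0$ such that, on the cap:

- $\operatorname{mar}\ge\delta_1$;
- $a_i$ has the largest logit at sample $i$;
- $z_{ia_i}-z_{il}\ge\operatorname{mar}+\delta_1$ for $l\in A_i^+$.

Suppose that $W/\|W\|$ lies in the cap and $\|W\|\ge R$, with $R$ large. The classes in the sets $A_i^-$ have total probability $\asymp e^{-\operatorname{mar}(W)}$. The probability of the classes in the sets $A_i^+$ is smaller by a factor $O(e^{-\delta_1R})$. Hence (5) gives $D\asymp E\asymp e^{-\operatorname{mar}(W)}$. By (6), for a constant $c_0$ independent of $R$,

$$
\langle W,\dot W\rangle\ge D\Lambda>0,\qquad \Lambda:=\log(1/D)-c_0=\operatorname{mar}(W)+O(1).
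$$

**2. Monotonicity.** In this region $v=\frac d{dt}\|W\|$ is positive. As in [7],

$$
\dot\Lambda=\frac{\|\dot W\|^2}D\ge\frac{v^2}D\ge\frac{v\Lambda}{\|W\|}.
$$

Thus $\Lambda/\|W\|=\operatorname{mar}(W/\|W\|)+O(1/R)$ is nondecreasing.

**3. Invariance.** The maximum of $\operatorname{mar}$ on the boundary of the cap is strictly below its value at the center. For large $R$, a trajectory starting with $\|W\|>R$ and direction sufficiently near the center therefore never reaches that boundary. Along it $E<1/2$, so its levels in Theorem 4.5 are $(A_i)$. ∎

### D.2 The Upper Bounds

We use the event $\Omega$ of Appendix B.2. We also use the following bound, for a standard Gaussian vector $\xi$ and a fixed matrix $B$ with $\|B\|^2\le a$:

$$
\mathbb E\exp\big(\|B\xi\|^2/(4a)\big)\le\sqrt2. \tag{12}
$$

To see this, diagonalize $B^\top B$ and apply Jensen's inequality together with $\mathbb Ee^{\zeta^2/4}=\sqrt2$.

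**1. Uniform control of $W^S$.** Use the standard polyhedra. By Lemma D.2(i), on $\Omega$ we have, for all $S$ and all $u\in\mathcal U$,

$$
\|W^S\|^2\le2N,\qquad \|u^\top W^S\|^2\le\sum_{j=1}^Nu_{k_j}^2+O(\varepsilon N)\le(\Gamma+o(1))N .
$$

Let $\Omega_S\supseteq\Omega$ be the event that $\|W^S\|^2\le2N$ and $\max_u\|u^\top W^S\|^2\le(\Gamma+o(1))N$, with this deterministic $o(1)$. It depends only on the samples outside $S$.

For $i\in S$, put $g_i=W^S\xi_i/\sqrt d$. On $\Omega_S$,

$$
\|W^S\phi_i-g_i\|\le\mu\sqrt{2N/d}=o(1).
$$

**2. A consequence of trapping.** Suppose that $\Omega$ holds and that some gap state has trapped set exactly $S$, with $|S|=n\ge1$. We claim that either

$$
\|g_S\|^2>4n/\Gamma,\qquad\text{or}\qquad \sum_{i\in S}\langle u_i,g_i\rangle\ge(1-o(1))n\ \text{ for some }(u_i)\in\mathcal U^S. \tag{13}
$$

Assume that the first alternative fails. Then (8), with $\alpha=1$, and Lemma D.2(ii) give $\|\rho_S\|\le O(\sqrt n)+2\varepsilon\|\rho_S\|$. Hence $\|\rho_S\|=O(\sqrt n)$ and $\|b_S-g_S\|=o(\sqrt n)$, uniformly in $S$. Lemma D.1 now gives the second alternative.

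**3. The union bound.** Condition on the samples outside $S$, and suppose that $\Omega_S$ holds. The $g_i$ are then independent centered Gaussian vectors. By (12) and the Gaussian tail bound, (13) has probability at most

$$
2^{n/2}e^{-nd/(2\Gamma N)}+|\mathcal U|^ne^{-(1-o(1))nd/(2\Gamma N)}\le q_N^n,\qquad q_N=e^{-(1-o(1))d/(2\Gamma N)}.
$$

The prefactors are absorbed because $d/N\to\infty$. Therefore

$$
P(\Omega\cap\{\mathcal T_N\ge n_0\})\le\sum_{n\ge n_0}\binom Nnq_N^n\le\sum_{n\ge n_0}\Big(\frac{eNq_N}n\Big)^n .
$$

If $\kappa>2\Gamma$, then $Nq_N\to0$, and taking $n_0=1$ proves (a). If $\kappa<2\Gamma$, take

$$
n_0=\lceil e^2Nq_N\rceil=N^{1-\kappa/(2\Gamma)+o(1)}.
$$

The sum tends to zero, which proves the upper bound in (b).

**4. Instance-dependent noise.** Enlarge $\mathcal U$ to all vectors $\sum_{l\in I}(e_l-e_k)$ with $I$ nonempty and $k\notin I$. Lemma D.1 then holds for arbitrary columns, and $\sum_l\nu_lu_l^2\le(K-1)^2$. Steps 1–3 never use independence between $\xi_i$ and $y_i^n$. They therefore apply with $(K-1)^2$ in place of $\Gamma$, which proves (c).

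### D.3 The Lower Bound

Fix $\theta\in(\kappa/(2\Gamma),1)$. We show that, with probability tending to one, an open set of initializations traps $N^{1-\theta+o(1)}$ samples.

**1. The extremal direction.** Let $(j,I)$ attain $\Gamma$. Put $k=k^*(j)$ and $u=u_{j,I}$, and let $a$ maximize $T_{lj}$ over $l\in I$.

Since $\nu_k>0$, enlarging $I$ strictly increases the quantity defining $\Gamma$. So $T_{aj}$ is the second-largest value in column $j$, and

$$
I=\{a\}\cup\{l:T_{lj}<T_{aj}\}.
$$

If another class $a'$ has $T_{a'j}=T_{aj}$, maximality gives $\nu_a\ge\nu_{a'}$. In that case $\nu_a>0$, since at most one frequency vanishes.

Let $H=I_K-\mathbf 1\mathbf 1^\top/K$ and $\Sigma=H\operatorname{diag}(\nu)H$. The same assumption on $\nu$ makes $\Sigma$ positive definite on $\mathbf 1^\perp$. Put

$$
v=\Sigma u/\sqrt\Gamma,\qquad \lambda=\sqrt{2\theta N\log N/d}.
$$

Then $v^\top\Sigma^{-1}v=1$, with the inverse taken on $\mathbf 1^\perp$. Also $\langle u,v\rangle=\sqrt\Gamma$ and $\liminf\lambda\sqrt\Gamma>1$.

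**2. Selecting samples.** Let $J=\{1,\dots,\lfloor N/\log N\rfloor\}$ and

$$
W_0=\sum_{i\notin J}(e_{k_i}-\mathbf 1/K)\phi_i^\top .
$$

With probability tending to one, $W_0W_0^\top/N=\Sigma+o(1)$. Call $i\in J$ *selected* if

$$
y_i^n=j\qquad\text{and}\qquad\big\|W_0\xi_i/\sqrt N-\sqrt{2\theta\log N}\,v\big\|\le1 .
$$

Given the samples outside $J$, these events are independent over $i$. The label $y_i^n$ is independent of $\xi_i$ and equals $j$ with fixed positive probability. The Gaussian density of $W_0\xi_i/\sqrt N$ on $\mathbf 1^\perp$ is $N^{-\theta+o(1)}$ throughout the indicated unit ball.

By Chebyshev's inequality, $N^{1-\theta+o(1)}$ samples are selected with probability tending to one. Each of them satisfies $W_0\phi_i=\lambda v+o(1)$.

**3. The candidate state.** Give each selected sample the polyhedron

$$
Q_i=\{z:z_a-z_l\ge1\text{ for all }l\in I\setminus\{a\}\},
$$

and give every other sample its standard polyhedron. In each case $\|\Pi_i(0)\|\le1$. Let $U=W^\varnothing$.

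For $i\in J$, the matrix $W^{\{i\}}-W_0$ is independent of sample $i$. Indeed, the polyhedron of any other sample is determined by that sample and $W_0$. On $\Omega$, Lemma D.2(i) gives

$$
\|W^{\{i\}}-W_0\|=O\big(\varepsilon\sqrt N+\sqrt{|J|}\big)=o(\sqrt N).
$$

By (12), $P(\|B\xi\|^2>8\|B\|^2\log N)\le\sqrt2N^{-2}$ for any $B$ independent of $\xi$. A union bound therefore shows that, with probability tending to one,

$$
\max_{i\in J}\|(W^{\{i\}}-W_0)\phi_i\|\le o(\sqrt N)\,\frac{\sqrt{8\log N}+\mu}{\sqrt d}=o(\lambda).
$$

Since $\rho_i=(\Pi_i-\mathrm{Id})(b_i)$, we have $\|\rho_i\|\le1+\|b_i\|$. Lemma D.2(ii), with $S=\{i\}$, gives

$$
\|b_i-W^{\{i\}}\phi_i\|\le2\varepsilon(1+\|b_i\|).
$$

As $\lambda$ is bounded away from zero, we conclude that $b_i=\lambda(v+o(1))$, uniformly over the selected samples.

**4. Strict inequalities.** Fix a selected sample $i$. By optimality, $\rho_i$ is a nonnegative combination of the vectors $e_a-e_l$ with $l\in I\setminus\{a\}$. Thus $\langle u,\rho_i\rangle=0$, and for large $N$,

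$$
1<\langle u,b_i\rangle=\sum_{l\in I}(z_{il}-z_{ik})\le|I|(z_{ia}-z_{ik})-(|I|-1).
$$

Hence $z_{ia}-z_{ik}>1$. If $a'\ne a$ satisfies $T_{a'j}=T_{aj}$, then also

$$
z_{ia}-z_{ia'}\ge b_{ia}-b_{ia'}=\lambda\big(\nu_a/\sqrt\Gamma+o(1)\big)>0 .
$$

**5. Conclusion.** For each selected sample, let $a_i=a$ and let $A_i$ be the level containing $a$. Then $A_i^+=\{k\}$ and $A_i^-=I\setminus\{a\}$. For every other sample, let $a_i=k_i$ and $A_i=\{k_i\}$.

Step 4 verifies the hypotheses of Lemma D.3. All selected samples are therefore trapped from a nonempty open set of initializations. Letting $\theta$ decrease to $\kappa/(2\Gamma)$ matches the upper bound and completes the proof of (b). ∎
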